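# Half a Billboard per Advertiser: How Far Regret Can Be Minimized in Undersubscribed Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the billboard problem MROAM of Zhang, Li, Bao, Zheng and Jagadish, a host incurs regret for missing an advertiser's demand in either direction. We consider pro rata payments and undersubscribed markets, where the host's reach covers all demands with one billboard per advertiser to spare. If no billboard supplies more than a ψ fraction of any demand, a greedy rule keeps regret within a ψ/2 fraction of the total payment. We prove that this is optimal to first order, even when zero regret is attainable. For one advertiser, with ψ part of the input, improving the constant 1/2 is NP-hard. For many advertisers and any small fixed ψ, no polynomial-time algorithm improves on ψ/2 by more than $O(\psi^{4/3}\log(1/\psi))$ unless NP ⊆ BPP. The exponent 4/3 is exact when every billboard has an exclusive audience that is a constant fraction of the largest billboard influence, as it does in our hard instances. For those markets, a randomized algorithm improves the additive error by $\Omega(\psi^{4/3}/\log^2(1/\psi))$.

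**KEYWORDS:** Regret Minimization, Coverage Functions, Additive Approximation

## 1 INTRODUCTION

Zhang et al. [15] introduced MROAM, in which a host divides billboards among advertisers and tries to deliver exactly the influence that each one requests. They proved that recognizing zero-regret instances is NP-hard. They also analyzed local search for a dual objective, which under pro rata payments equals total payment minus regret. For one advertiser, their approximation factor is $\max\{1+r|\mathcal U|,(1-\psi)^{-|\mathcal U|}\}$. Here $\mathcal U$ is the billboard set, $r$ is the search tolerance, and ψ is the largest billboard influence divided by the demand.

**Our Observation.** These results leave open how much regret an efficient host must accept. The question remains when supply is ample. In that regime, the experiments in [15] attribute most regret to excessive influence, which local search reduces by exchanging billboards.

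**Example 1.** *An advertiser demands 1,050 trajectories, and every billboard meets 100. Ten disjoint billboards fall short by 50, and eleven overshoot by 50. Eleven billboards whose overlaps remove exactly 50 trajectories would give zero regret. If such a set exists, can the host find one that is even slightly better than the obvious choices?*

**Our Problem.** We seek the smallest additive error, as a fraction of the total payment, that can be guaranteed in polynomial time. We assume pro rata payments and an undersubscribed market (Definition 3.1). Greedy misses each demand by at most half a billboard, so its error is at most ψ/2.

**Hardness.** Small overlaps make this bound hard to beat. Our first reduction hides a cubic polynomial in the overlaps. Our second creates a common audience that is almost fully covered by every large set of billboards, except for sets that nearly contain one of a family of special bundles. These bundles are hard to pack.

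**Our Solution.** The second reduction loses a lower-order term, and an algorithm shows that this loss is necessary. Roughly, a good bundle either tolerates the replacement of a few billboards or avoids an audience that many billboards share. Two bundles that avoid the same audience can be mixed to obtain a saving.

**Main Contributions.** *First*, for one advertiser, the dual factor of [15] can be replaced by $1/(1-\psi/2)$, and improving the constant 1/2 is NP-hard (Theorem 1). *Second*, for small fixed ψ and many identical advertisers, the error is at least $\psi/2-O(\psi^{4/3}\log(1/\psi))$ unless NP ⊆ BPP (Theorem 2). *Third*, we match the second-order term up to logarithmic factors when each billboard has a sufficiently large exclusive audience (Theorem 3). Without that assumption we determine only the first-order term.

## 2 RELATED WORK

### 2.1 Regret Minimization in Advertising

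Aslay et al. [5] introduced two-sided regret for social advertising and bounded the regret of a greedy algorithm in terms of the budgets. The half-item argument in Lemma 3.1 follows their analysis. After [15], Ali et al. studied billboard slots [1], zonal constraints [2] and tags [4]. They also gave guarantees for a modified objective that does not penalize excessive influence [3].

The hardness proofs we know in this line separate zero regret from positive regret. They are compatible with an additive error far below ψ/2. Our lower bounds exclude such an error.

### 2.2 Load Balancing and Submodular Welfare

The closest positive result is due to Buchem et al. [7]. For additive job sizes and a constant number of distinct target intervals, they meet any feasible targets up to ε times the largest job. Thus, with identical advertisers and *no* overlaps, zero-regret instances admit error εψ for every fixed ε > 0. We show that arbitrarily small overlaps raise this to nearly ψ/2.

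Submodular welfare has approximation threshold $1-1/e$ [11, 14]. That threshold concerns obtaining enough value. In our markets greedy can satisfy every demand, so the difficulty lies in precision.

We borrow several techniques. Adding a strongly submodular function to an arbitrary one is an idea of Narasimhan and Bilmes [12]. Configuration LP rounding is standard in welfare maximization [8]. Our use of Markov's polynomial inequality follows Nisan and Szegedy [13].

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

**Billboard Influence.** As in [15], $I(S)$ is the number of trajectories that meet a billboard of $S\subseteq\mathcal U$. Trajectories are listed explicitly. Any incidence pattern can be realized by placing the billboards far apart and putting each trajectory's points at the billboards it should meet. Let $\Delta=\max_o I(\{o\})$. A trajectory is *exclusive* to a billboard if it meets only that billboard.

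**Advertiser.** Advertiser $i$ has demand $D_i$ and payment $L_i$, and $L=\sum_iL_i$. A deployment assigns disjoint sets $S_i$. The regret of $S_i$ is $L_i(1-\gamma I(S_i)/D_i)$ if $I(S_i)<D_i$, and $L_i(I(S_i)/D_i-1)$ otherwise. Except in Corollary 4.1, payments are pro rata, meaning $\gamma=1$. The total regret is then

$$R=\sum_i L_i\,\frac{|I(S_i)-D_i|}{D_i}.$$

Its minimum is $R^*$. The dual objective of [15] is $R'=L-R$.

### 3.2 Problem Definition

**Definition 3.1.** *An instance is a **ψ-market** if $\Delta\le\psi D_i$ for all $i$. It is **undersubscribed** if $I(\mathcal U)\ge\sum_i(D_i+\Delta)$. It is **κ-regular** if every billboard has at least $\kappa\Delta$ exclusive trajectories. An algorithm has **error** η if it guarantees $\mathbb E[R]\le R^*+\eta L$.*

Our baseline, *Greedy*, serves advertisers in any order. It adds unused billboards until the demand is reached, and then keeps the better of the last two sets.

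**Lemma 3.1.** *In an undersubscribed market, suppose that some advertisers already hold disjoint sets with $I(S_j)\le D_j+\Delta$. Greedy serves every remaining advertiser with $|I(S_i)-D_i|\le\Delta/2$. In particular, it has error at most ψ/2 on undersubscribed ψ-markets.*

*Proof.* When $i$ is served, the unused billboards have influence at least $I(\mathcal U)-\sum_{j\ne i}(D_j+\Delta)\ge D_i$. Hence the demand is reached. The last two values enclose $D_i$ and differ by at most Δ. The better one is within Δ/2 of $D_i$, which also preserves the hypothesis. □

For one advertiser, undersubscription is unnecessary: if $I(\mathcal U)<D$, then $\mathcal U$ is optimal. This gives the dual factor $1/(1-\psi/2)$ for $\psi\le1$.

## 4 PROBLEM HARDNESS

### 4.1 One Advertiser

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. For one advertiser and $\psi=\Delta/D$, it is NP-hard to distinguish $R^*=0$ from $R^*\ge(1/2-\varepsilon)\psi L$. This holds in undersubscribed $(1-\varepsilon)$-regular markets where all billboards have equal influence and each trajectory meets at most three billboards.*

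Set $\zeta=\varepsilon/5$. Consider $m$ equations $y_iy_jy_k=\sigma_e$ over $\{\pm1\}$, each on three distinct variables. Håstad [9] proved that it is NP-hard to distinguish systems where $(1-\zeta)m$ equations can be satisfied (YES) from systems where at most $(1/2+\zeta)m$ can (NO). By repeating equations, assume $\zeta m\ge1$. The reduction has four steps.

1. Add $r=\lceil\zeta m\rceil$ equations, each on three fresh variables. Let $n$ be the resulting number of variables. Put $q=m-r\ge m/2$ and $Q(y)=\sum_e\sigma_e\prod_{i\in e}y_i$.
2. Put $K=\lceil4n^2/\zeta\rceil$, $b=nK$ and $a=2qK^3$. For each variable, create $K$ billboards of sign $+1$ and $K$ of sign $-1$. Give each billboard $a$ exclusive trajectories.
3. For a triple $X$ of billboards, let $c_X$ be the product of their signs times the sum of $\sigma_e$ over the equations on their three variables. Put $c_X=0$ if there is no such equation. Create $2m+c_X\ge0$ trajectories that meet exactly $X$.
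4. Set the demand to $D=h(b)-a/2$, where
$$h(s)=as+2m\left[\binom{2b}{3}-\binom{2b-s}{3}\right].$$

*Proof.* The construction has polynomial size. Let $y_i(S)\in[-1,1]$ be the sum of the signs of variable $i$'s billboards in $S$, divided by $K$. The corresponding sum outside $S$ is $-Ky_i(S)$. Therefore $\sum_Xc_X=0$ and $\sum_{X\cap S=\emptyset}c_X=-K^3Q(y(S))$, which gives

$$I(S)=h(|S|)+K^3Q(y(S)).\tag{1}$$

The last term vanishes on singletons, so all billboards have influence $\Delta=h(1)$. Moreover,
$$\Delta-a\le4mb^2\le4n^2a/K\le\zeta a.$$
This proves regularity. Every increment of $h$ lies in $[a,\Delta]$. Hence $I(\mathcal U)\ge2ba\ge(b+1)\Delta\ge D+\Delta$, and the market is undersubscribed.

**The YES Case.** Take an assignment satisfying at least $(1-\zeta)m$ original equations. Set the fresh variables so that exactly $m$ equations hold in total. Then $Q=q$. Negating all variables gives $z$ with $Q(z)=-q$. For each $i$, select the $K$ billboards of sign $z_i$. By (1), their influence is exactly $D$.

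**The NO Case.** The original equations contribute at most $2\zeta m$ to $Q$ on $\{\pm1\}^n$. Their contribution is an odd function, so the same bound holds in absolute value. Thus $|Q|\le2\zeta m+r\le8\zeta q$. By multilinearity this holds on $[-1,1]^n$, so the last term of (1) has magnitude at most $4\zeta a$.

If $|S|\ge b$, then $h(|S|)\ge D+a/2$. Otherwise $h(|S|)\le D-a/2$. In both cases,
$$|I(S)-D|\ge(1/2-4\zeta)a\ge(1/2-\varepsilon)\Delta.\qquad\square$$

### 4.2 Many Advertisers and Fixed ψ

In Theorem 1, ψ tends to zero as the instance grows. A different reduction handles constant ψ.

**Theorem 2.** *There is a constant $c_1$ with the following property. Fix $\kappa\in(0,1)$ and a sufficiently small $\psi>0$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm has error*
$$\psi/2-c_1\psi^{4/3}\ln(1/\psi)$$
*on undersubscribed κ-regular ψ-markets. This holds even if $R^*=0$, the advertisers are identical, and all billboards have equal influence.*

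We use a theorem of Bhangale and Khot [6]. For some $c_0>0$ and every sufficiently large constant $k$, maximum independent set in graphs of maximum degree $k$ cannot be approximated within $c_0k/\log^2k$ in randomized polynomial time unless NP ⊆ BPP.

Put $\Lambda=\ln(1/\psi)$. Choose the following parameters in order, with $p$ and ρ powers of 1/2:

$$k=\lceil\psi^{-1/3}\Lambda\rceil,\qquad p\in[\psi^{1/3}\Lambda,\,2\psi^{1/3}\Lambda),\qquad t=\left\lceil\frac{1+32p}{\psi k}\right\rceil,\qquad \rho\in\left[\frac{8\Lambda}t,\frac{16\Lambda}t\right).$$

Let $b=kt$. For small ψ,

$$\rho\le32p^2,\qquad(1-\rho)^{t/4}\le p^2,\qquad\frac{1+32p}\psi\le b\le b+\frac1p\le\frac{1+O(p)}\psi.\tag{2}$$

Given a graph of maximum degree $k$ and an integer $N$ no larger than its number of vertices, build a market as follows.

1. Add pendant edges until each original vertex has degree $k$. Add $2Nb$ isolated edges.
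2. Create $t$ billboards, called *copies*, for every edge. The *star* of an original vertex consists of the $b$ copies of its edges.
3. Introduce a bit $A_v$ of mean $p$ for every vertex, and a bit $B_o$ of mean ρ for every billboard. Make these bits $3b$-wise independent by evaluating a random polynomial of degree less than $3b$ over a sufficiently large field of characteristic two. The sample space has polynomial size $M$.
4. Create one trajectory per sample point. It meets a copy $o$ of edge $uv$ exactly when $B_o=1$ and $A_u=A_v=0$. Also give each billboard $a=2pM$ exclusive trajectories.
5. Create $N$ advertisers with payment 1. Their demand $D$ is the influence of a star.

Let $u(S)$ be the fraction of sample points whose trajectories miss $S$. Then

$$I(S)=a|S|+M(1-u(S)).\tag{3}$$

Say that $S$ *captures* an original vertex if it contains more than $t/2$ copies of every edge at that vertex.

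**Lemma 4.1.** *All stars have the same value $u^*\in[p,p+2p^2]$. If $|S|=b$ and $S$ captures no vertex, then $u(S)\le17p^2$.*

*Proof.* A set of $b$ billboards involves at most $3b$ bits, so we may treat the bits as independent. Call a billboard *blocked* if $A_v=1$ at an endpoint of its edge. If $Y$ counts the unblocked members of $S$, then $u(S)=\mathbb E(1-\rho)^Y$.

The distribution of $Y$ is the same for all stars. With probability $p$, the center's bit is 1 and $Y=0$. Otherwise $Y\ge t$, unless all $k$ neighbors have bit 1. Hence $p\le u^*\le p+p^k+(1-\rho)^t\le p+2p^2$.

Now suppose $S$ captures no vertex, and let $E$ be the event $Y<t/4$. For every vertex $v$, original or added, at least $t/2$ members of $S$ are not incident to $v$. The event $E$ requires at least half of those members to be blocked. Given $A_v=1$, each is blocked with probability at most $2p$. Markov's inequality gives $\Pr[E\mid A_v=1]\le4p$.

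On $E$, at least $b/2$ members of $S$ are blocked. Summing over their endpoints,
$$\frac b2\Pr[E]\le\sum_{o\in S}\sum_{v\in o}\Pr[A_v=1]\Pr[E\mid A_v=1]\le8bp^2.$$
Thus $u(S)\le16p^2+(1-\rho)^{t/4}\le17p^2$. □

*Proof of Theorem 2.* Every billboard has influence $\Delta=a+M\rho(1-p)^2\le(1+32p)a$, so the market is κ-regular for small ψ. By (3), $ab\le D\le a(b+1/p)$. By (2), we have a ψ-market with $a/D\ge(1-O(p))\psi$. The isolated edges alone have influence at least $2Nba\ge N(D+\Delta)$, so it is undersubscribed.

**From Independent Sets to Deployments.** The stars of $N$ independent vertices are disjoint and give zero regret.

**From Deployments to Independent Sets.** If $|S|\le b-1$, then
$$I(S)\le a(b-1)+M=D-a+Mu^*\le D-\tfrac a2(1-2p).\tag{4}$$
If $|S|\ge b$ and $S$ captures no vertex, apply Lemma 4.1 to any $b$-subset to get
$$I(S)\ge D+M(p-17p^2)=D+\tfrac a2(1-17p).\tag{5}$$
So every set that captures no vertex has regret at least $(1-c_2p)\psi/2$, for an absolute constant $c_2$.

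Two disjoint sets cannot both hold a majority of the copies of one edge. Choosing one captured vertex from each capturing set therefore gives distinct, pairwise nonadjacent vertices.

Suppose an algorithm has expected regret at most $N(1-c_3p)\psi/2$ when $R^*=0$, where $c_3>c_2$. Run it for every $N$. When $N$ is the independence number, it yields an independent set of expected size at least $(c_3-c_2)pN$. This size never exceeds $N$, so $O(1/p)$ repetitions attain half of that bound with probability at least 2/3. Since $p=\Theta(\log^2k/k)$, a large enough constant $c_3$ contradicts [6]. □

Adding more isolated edges makes the demand-supply ratio of [15] smaller than any given constant. The proof also extends to the other payment rules.

**Corollary 4.1.** *Fix $\gamma<1$ and a sufficiently small ψ. On undersubscribed ψ-markets, the Budget-Effective Greedy of [15] has error at most ψ. Every randomized polynomial-time algorithm has error at least $\psi-O(\psi^{4/3}\log(1/\psi))$ unless NP ⊆ BPP.*

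*Proof.* That algorithm stops as soon as a demand is reached. As in Lemma 3.1, it reaches every demand and overshoots by less than Δ.

For hardness, use $a=(p+3p^2)M$ instead. The bounds on Δ and $D$ are unchanged. Now $Mu^*<a$, so sets of at most $b-1$ billboards fall short and have regret at least $1-\gamma\ge\psi$. Larger sets that capture no vertex overshoot by at least $M(p-17p^2)\ge(1-20p)a$. The rest of the proof is the same. □

## 5 A MATCHING ALGORITHM FOR REGULAR MARKETS

Throughout this section, the instance is an undersubscribed κ-regular ψ-market. Hidden constants depend only on κ, and ψ is sufficiently small in terms of κ.

Give each trajectory weight $1/\Delta$, and write $\|X\|$ for the weight of a trajectory set. Put $f=I/\Delta$ and rescale the demands accordingly. Every marginal value of $f$ then lies in $[\kappa,1]$. We now use the parameters

$$b=\frac1\psi,\quad C=\lceil b^{1/3}\rceil,\quad\theta=\frac1{C\ln^2b},\quad g=\left\lceil\frac{3b}\kappa\right\rceil,\quad d=\lceil\log_2(200g)\rceil,\quad J=8d^2,\quad\tau=\frac1{96CJ}.$$

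Thus $D_i\ge b$ and $\tau=\Theta(\theta)$. With $w_i=L_i/D_i\le\psi L_i$, advertiser $i$ has regret $w_i|f(S_i)-D_i|$. The *saving* of a deployment is $\sum_iw_i/2-R$.

### 5.1 Robust Rounding

For a pool $P$ of billboards, define
$$\mathrm{gain}_i(P)=\max\Big\{0,\ \tfrac12-\min_{S\subseteq P}|f(S)-D_i|\Big\}.$$
The algorithm gives some advertisers a random *reserve* $G_i$. It values further billboards by the gain that remains after some of them are lost to competitors.

**Definition 5.1.** *The **robust value** $v_{i,\sigma}(P)$ is the minimum of $\mathbb E[\mathrm{gain}_i(G_i\cup(P\setminus T))]$ over all random sets $T\subseteq P$ satisfying $\Pr[o\in T]\le\sigma$ for every $o$.*

For $|P|\le2g$, this minimum is a linear program with $2^{O(g)}$ variables. Let LP(σ) be the following program over such sets $P$ and over the advertisers with reserves:

$$\max\sum_{i,P}w_iv_{i,\sigma}(P)\,x_{i,P}\quad\text{subject to}\quad\sum_Px_{i,P}\le1\ \ \forall i,\qquad\sum_{i,\,P\ni o}x_{i,P}\le2\ \ \forall o,\qquad x\ge0.$$

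**Algorithm 1: Robust Rounding** (for $N$ advertisers)

1. If $|\mathcal U|<g$, solve the instance by enumeration.
2. Select $\min\{N,\lfloor|\mathcal U|/g\rfloor\}$ advertisers uniformly at random. Give them uniformly random disjoint reserves of size $g$.
3. For each $\sigma\in\{1/100,\tau\}$, build a deployment:
   - Solve LP(σ). Independently, each selected $i$ becomes *active* with request $P_i=P$ with probability $\sigma x_{i,P}/3$.
   - For active $i$, let $T_i$ be the part of $P_i$ lying in $P_j\cup G_j$ for some other active $j$.
   - If $G_i\cup(P_i\setminus T_i)$ has positive gain, give $i$ its best subset. Serve all other advertisers by Greedy.
4. Build a third deployment. Maximize $w_i(1/2-|f(S)-D_i|)$ over all $i$ and $|S|\le g$. Assign this set if the value is positive, and complete by Greedy.
5. Return the best of the three deployments.

The running time is polynomial for fixed ψ and κ. Since $|\mathcal U|\ge Nb$, step 2 selects each advertiser with probability at least κ/8.

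**Lemma 5.1.** *For any reserves, the deployment built for σ has expected saving at least σ/3 times the value of LP(σ).*

*Proof.* The pools $G_i\cup(P_i\setminus T_i)$ are disjoint. Condition on $i$'s request. A given billboard is requested by another advertiser with probability at most 2σ/3. It lies in another active reserve with probability at most σ/3. So $T_i$ is admissible in Definition 5.1. By Lemma 3.1, the advertisers served by Greedy contribute nonnegative savings. Summing over requests proves the claim. □

### 5.2 Theoretical Analysis

Fix an optimal deployment $(O_i)$. Call $i$ *critical* if $D_i\le1.1b$ and $|f(O_i)-D_i|\le1/4$. In that case $b-1\le|O_i|\le g$. The lemmas below concern critical advertisers that have reserves.

Call a pool *δ-flat* for $i$ if its gain is at most δ. Markov's inequality, followed by conditioning on flatness, gives the following fact.

> **(F)** If $v_{i,\sigma}(P)<\delta/2$, there is a random $T\subseteq P$, with $\Pr[o\in T]\le2\sigma$ for all $o$, such that $G_i\cup(P\setminus T)$ is δ-flat in every outcome.

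Let $n_P(\omega)$ count the billboards of $P$ that trajectory ω meets. Define the *overlap* $\mathrm{ov}(P)$ as the weighted sum of $n_P(\omega)$ over all ω with $n_P(\omega)\ge2$. Let $s_i$ be the largest size of a subset of $G_i$ whose value is below $D_i$.

**Lemma 5.2.** *Let $P\supseteq G_i$ be δ-flat for $i$, with $\delta<\kappa/2$. Then all $s_i$-subsets of $P$ have value within δ of $D_i-1/2$, and all $(s_i+1)$-subsets have value within δ of $D_i+1/2$. If $\delta=\theta$ and $|P|\le3g$, then also $b\le s_i+1\le1.2b$ and $\mathrm{ov}(P)=O(\theta b)$.*

*Proof.* Each subset of $P$ is either *low*, with value at most $D_i-1/2+\delta$, or *high*, with value at least $D_i+1/2-\delta$. The empty set is low, and $G_i$ is high because $f(G_i)\ge3b$. Hence some low set $A$ has a high one-element extension. Since marginals are at most 1, any such set satisfies $|f(A)-(D_i-1/2)|\le\delta$.

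Take any $o\in P\setminus A$. Since $\kappa>2\delta$, the set $A+o$ is not low, so its value is within δ of $D_i+1/2$. For $x\in A$, the set $A+o-x$ is not high, for the same reason. It is therefore a low set with a high extension. Repeated exchanges reach every subset of size $|A|$. This proves the first claim, with $s_i=|A|$.

Now let $\delta=\theta$. By submodularity, every billboard adds at least $1-2\theta$ to any set of at most $s_i$ others in $P$. Thus $s_i(1-2\theta)\le D_i\le s_i+1$, which gives the size bounds. Finally, fix $o$ and split $P-o$ into $O(1)$ groups of size at most $s_i$. The billboard $o$ shares weight at most 2θ with each group. Summing over $o$ bounds the overlap. □

**The Common Audience.** Let $H$ consist of the trajectories that meet at least $2C|\mathcal U|/g$ billboards. Call ω *exceptional* for $i$ in either of two cases: $\omega\in H$ and $n_{G_i}(\omega)<C$, or $\omega\notin H$ and $n_{G_i}(\omega)>12C$. Call $i$ *typical* if its exceptional trajectories have weight at most θ.

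**Lemma 5.3.** *A selected advertiser is typical with probability at least 1/2.*

*Proof.* The variable $n_{G_i}(\omega)$ is hypergeometric. Its mean $\lambda_\omega$ is at least $2C$ exactly when $\omega\in H$, and the weighted sum of these means is at most $g$.

For $\omega\in H$, the Chernoff bound, which holds without replacement [10], bounds the probability of being exceptional by $e^{-\lambda_\omega/8}$. For $\omega\notin H$, a union bound gives $\lambda_\omega^{12C}/(12C)!$. Both are at most $\lambda_\omega e^{-C/4}$. The expected exceptional weight is therefore at most $ge^{-C/4}\le\theta/2$. Markov's inequality completes the proof. □

Fix the reserves. Call a typical critical advertiser *unresolved* if $v_{i,1/100}(O_i)<\theta/2$. For such an advertiser, (F) gives a random θ-flat pool that contains any two given members of $O_i\cup G_i$ with probability at least 0.96. Its expected overlap is thus at least $0.96\,\mathrm{ov}(O_i\cup G_i)$. Lemma 5.2 yields $b\le s_i+1\le1.2b$ and

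$$\mathrm{ov}(O_i\cup G_i)=O(\theta b),\qquad\|H\|\le\theta+\frac{\mathrm{ov}(G_i)}C=O\!\left(\frac C{\ln^2b}\right).\tag{6}$$

For each unresolved $i$, choose $B_i\subseteq O_i$ of size $\min\{|O_i|,s_i+1\}\ge b-1$. Let $X_i$ be the part of $H$ that $B_i$ misses. We first treat the case where $X_i$ is small.

**Lemma 5.4.** *If $i$ is unresolved and $\|X_i\|\le1/100$, then $v_{i,\tau}(B_i)\ge\kappa/200$.*

*Proof.* Suppose not, and take $T$ from (F) with $\delta=\kappa/100$.

If $|B_i|=s_i+1$, put $S=B_i$ and $z_0=D_i+1/2$. Otherwise $B_i=O_i$; extend it from $G_i$ to a set $S$ of size $s_i$, and put $z_0=D_i-1/2$. By monotonicity, $|f(S)-z_0|\ge1/4$ in both cases.

Give the members of $B_i$ distinct partners in $G_i\setminus S$. Draw $t$ independent copies of $T$. Let $S^{(t)}$ be obtained from $S$ by replacing every member of their union with its partner. Define $F(t)=\mathbb Ef(S^{(t)})-z_0$. For $t\ge1$, the set $S^{(t)}$ lies in a δ-flat pool. By Lemma 5.2,

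$$|F(0)|\ge0.25,\qquad|F(t)|\le0.01\quad(t\ge1).\tag{7}$$

We approximate $F$ on $\{0,\dots,J\}$ by a polynomial of degree $d$. Write $n(\omega)=n_{B_i\cup G_i}(\omega)$.

*Trajectories with $n(\omega)>12C$.* By (6), their total weight is $O(C/\ln^2b)$. One that meets $B_i$ remains covered with probability at least $1-2\tau J=1-1/(48C)$. Those that miss $B_i$ are exceptional or lie in $X_i$. So the total contribution of this class differs from its value at $t=0$ by at most $O(1/\ln^2b)+\theta+0.01\le0.02$.

*Trajectories with $1\le n(\omega)\le12C$.* Their total weight is at most $2g$. Call a copy of $T$ *relevant* to ω if it contains a billboard that meets ω or whose partner does. This has probability $\beta\le24C\tau=1/(4J)$. Let $\varphi(m)\in[0,1]$ be the probability that ω is covered, given exactly $m$ relevant copies. This does not depend on $t$. With ∇ denoting the forward difference, ω is covered with probability

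$$\sum_m\binom tm\beta^m(1-\beta)^{t-m}\varphi(m)=\sum_{\ell\ge0}\binom t\ell\beta^\ell\,\nabla^\ell\varphi(0).$$

For $t\le J$, term ℓ on the right has magnitude at most $(2\beta J)^\ell\le2^{-\ell}$. Discarding all terms with $\ell>d$ changes the total by at most $2g\,2^{-d}\le0.01$.

Hence a polynomial $\widetilde F$ of degree at most $d$ is within 0.03 of $F$ on $\{0,\dots,J\}$. Let $V=\max_{[0,J]}|\widetilde F|$. Markov's polynomial inequality gives $|\widetilde F'|\le2d^2V/J=V/4$ on $[0,J]$. Every point of this interval is within distance 1 of $\{1,\dots,J\}$. By (7), $V\le0.04+V/4$, so $V<0.06$. But (7) also gives $|\widetilde F(0)|\ge0.22$, a contradiction. □

The next lemma handles bundles that avoid the same part of $H$.

**Lemma 5.5.** *There is a constant $K=K(\kappa)$ such that, if $i\ne j$ are unresolved and $\|X_i\cap X_j\|>K\theta$, then $v_{i,1/100}(B_i\cup B_j)\ge\theta/2$.*

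*Proof.* Assume that the robust value is below θ/2. We show that $\|X_i\cap X_j\|=O(\theta)$.

By (F), some θ-flat pool $Z\supseteq G_i$, of size at most $3g$, contains at least 98% of $B_i\cup B_j$. Let $2r$ be the even member of $\{s_i,s_i+1\}$. Since $3r\le1.8b$, we can choose $A\subseteq Z\cap(B_i\cup B_j)$ of size $3r$. Then $|G_i\setminus A|\ge1.2b\ge2r$.

Partition $A$ uniformly at random into $r$ triples. Independently choose $r$ uniformly random disjoint pairs from $G_i\setminus A$. Form $r$ blocks, each with one triple and one pair. For fixed blocks and $z\in[0,1]$, sample a set by treating the blocks independently. With probability $z$ take the block's pair, and otherwise take two random members of its triple.

The sample always has size $2r$. By Lemma 5.2, its expected value is within θ of a constant independent of $z$. Let $\mu_\omega(z)$ be the probability that it misses ω, and consider the fourth difference

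$$\mathcal D\mu=\sum_{\ell=0}^4(-1)^\ell\binom4\ell\mu(\ell/C)=\int_{[0,1/C]^4}\mu''''(z_1+\dots+z_4)\,dz.$$

For every choice of blocks,

$$\sum_\omega\|\{\omega\}\|\,\mathcal D\mu_\omega\le16\theta.\tag{8}$$

The polynomial $\mu_\omega$ is a product with one factor per block:

| Members of the triple that meet ω | The pair misses ω | The pair meets ω |
|---|---|---|
| 0 | $1$ | $1-z$ |
| 1 | $(1+2z)/3$ | $(1-z)/3$ |
| 2 or 3 | $z$ | $0$ |

Only $z\le4/C\le1/4$ is used below. If $n_Z(\omega)\le1$, then $\mu_\omega$ is affine and $\mathcal D\mu_\omega=0$. The other trajectories have total weight $O(\theta b)$ by Lemma 5.2. We show that each of them has $\mathbb E[\mathcal D\mu_\omega]\ge-O(1/b)$, where the expectation is over the blocks. Let $\nu=n_A(\omega)$, and let $m$ count the pairs that meet ω.

*Case (a): some triple has two members that meet ω.* This has probability $O(\nu^2/b)$. At least ν/3 factors are at most 1/2, so $|\mathcal D\mu_\omega|\le16\cdot2^{-\nu/3}$. The contribution to the expectation has magnitude $O(1/b)$.

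*Case (b): no triple does.* Then $\mu_\omega=3^{-\nu}(1+2z)^{\nu'}(1-z)^m$ for some $\nu'\le\nu$.

If $m\le12\nu+3$, then $|\mu_\omega''''|\le2^{-\nu}(2\nu+m)^4=O(1)$. Hence $|\mathcal D\mu_\omega|=O(C^{-4})=O(1/b)$.

If $m>12\nu+3$, apply Leibniz's rule. The term placing all four derivatives on $(1-z)^m$ is positive. Relative to it, the term placing ℓ derivatives on the other factor has magnitude at most $\binom4\ell(2\nu/(m-3))^\ell\le\binom4\ell6^{-\ell}$. For $\ell\ge1$ these ratios sum to at most $(7/6)^4-1<1$. Hence $\mathcal D\mu_\omega\ge0$.

This proves the bound $-O(1/b)$. Now take a nonexceptional $\omega\in X_i\cap X_j$. It misses $A$, so $\mu_\omega=(1-z)^m$ and $\mathcal D\mu_\omega\ge0$. It meets at least $C$ billboards of $G_i\setminus A$, and the pairs sample a constant fraction of that set. By the Chernoff bound, $m=\Omega(C)$ with probability at least 1/2.

In that event, restrict the integral to $[0,h]^4$, where $h=\min\{1/C,1/(8m)\}$. The integrand there is $\Omega(m^4)$, so $\mathcal D\mu_\omega=\Omega(m^4h^4)=\Omega(1)$. Taking expectations in (8) gives

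$$\Omega(1)\cdot\big(\|X_i\cap X_j\|-\theta\big)-O(\theta b)\cdot O(1/b)\le16\theta,$$

as required. □

**Theorem 3.** *For every $\kappa\in(0,1]$ there is $c_\kappa>0$ such that, for every sufficiently small fixed ψ, Algorithm 1 runs in polynomial time and has error at most*
$$\psi/2-c_\kappa\,\psi^{4/3}/\ln^2(1/\psi)$$
*on undersubscribed κ-regular ψ-markets. Demands and payments may differ between advertisers.*

*Proof.* Fix the reserves. Form a graph on the unresolved advertisers with $\|X_i\|>1/100$. Join $i$ and $j$ when $\|X_i\cap X_j\|>K\theta$, and take a maximal matching. Fewer than $C$ vertices are unmatched. Otherwise, $C$ unmatched vertices would give
$$\|H\|\ge C/100-C^2K\theta/2\ge C/200,$$
contrary to (6).

Divide the typical critical advertisers into four classes, and let $W_1,\dots,W_4$ be the sums of $w_i$ over them:

1. those that are not unresolved;
2. the matched vertices;
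3. the unresolved advertisers with $\|X_i\|\le1/100$;
4. the unmatched vertices.

In LP(1/100), give $O_i$ to each member of class 1, and give $B_i\cup B_j$ to both members of each matched pair. Each billboard is used at most twice. By Lemma 5.5, the value is at least $\theta(W_1+W_2)/2$.

In LP(τ), give $B_i$ to each member of class 3. By Lemma 5.4, the value is at least $\kappa W_3/200$.

The third deployment saves at least $w_i/4$ for every critical $i$, and hence at least $W_4/(4C)$.

By Lemma 5.1, the best deployment has expected saving $\Omega(\theta)(W_1+\dots+W_4)$. Each critical advertiser is selected and typical with probability at least κ/16. Averaging over the reserves gives, for some $c>0$,

$$\mathbb E[R]\le\sum_i\frac{w_i}2-c\,\theta\sum_{i\text{ critical}}w_i.$$

A critical advertiser contributes at most $(1/2-c\theta)\psi L_i$ to this bound. An advertiser with $D_i>1.1b$ contributes at most $\psi L_i/2.2$. Any other advertiser has regret above $w_i/4$ in the optimal deployment, so it contributes at most that regret plus $\psi L_i/4$. Therefore $\mathbb E[R]\le R^*+(1/2-c\theta)\psi L$. Finally, $\theta=\Theta(\psi^{1/3}/\ln^2(1/\psi))$. □

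**Discussion.** Theorem 3 depends on influence being a coverage function. In the graph of Section 4.2, take any large $k$, put $t=4$ and $b=4k$, and replace (3) by

$$I(S)=8|S|-2\sum_{v\text{ original}}\max\{0,\ |S\cap\mathrm{star}(v)|-b+2\}.$$

This function is submodular, with all marginals in $[4,8]$. A star has value $D=8b-4$, and every set that captures no vertex misses $D$ by at least $4=\Delta/2$. For $\psi=8/D$, the proof of Theorem 2 then limits the improvement over ψ/2 to $O(\psi^2\log^2(1/\psi))$ unless NP ⊆ BPP. The second-order exponent therefore depends on the influence measure.

## 6 CONCLUSION

With pro rata payments, half a billboard per advertiser is the first-order limit of efficient regret minimization in undersubscribed markets, assuming NP ⊄ BPP. Under the same assumption and for every fixed $\kappa\in(0,1)$, Theorems 2 and 3 place the optimal error on κ-regular undersubscribed markets at

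$$\psi/2-\widetilde\Theta(\psi^{4/3})\qquad(\psi\to0).$$

These are worst-case statements and do not conflict with the success of local search on the data of [15]. Algorithm 1 enumerates $|\mathcal U|^{O(1/(\kappa\psi))}$ sets, so its role is to locate the threshold. Removing regularity from Theorem 3 and closing the logarithmic gap remain open.
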